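# Polylogarithmic iteration complexity of a multilevel Peaceman-Rachford splitting method for compatible convex models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a closed convex function over a linear subspace, using only proximal steps with scalar parameters and orthogonal projections. We introduce a compatibility condition between the function and the subspace, with two constants $\Theta$ and $H$, which does not require smoothness, strong convexity or a growth condition. We then propose a multilevel Peaceman-Rachford splitting method whose primal and dual proximal centers are moved recursively. For a compatible model with a saddle point, it reaches accuracy $\epsilon$, relative to given bounds on the saddle point, in $O(H\log(2H)\log^{p+1}(1/\epsilon))$ iterations. The exponent $p=O(\log\Theta)$ and the implied constant depend only on $\Theta$.

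Every separable convex program with constraints $Ax=b$ is compatible, with $\Theta=2$ and $H$ equal to the condition measure $\bar\chi_A$. For such programs the bound is nearly linear in $\bar\chi_A$ whatever the objective, which is optimal up to logarithmic factors among linear-span methods. We also obtain a polylogarithmic bound for a line-by-line splitting of uniformly elliptic nonlinear difference equations, with arbitrarily rough coefficients, on Lipschitz domains of any fixed dimension.

**Key words:** Peaceman-Rachford splitting method, nonsmooth convex optimization, primal-dual gap, iteration complexity, separable programming, multilevel method.

## 1 Introduction

This paper is concerned with the convex model

$$\min\{f(x):\ x\in W\},\tag{1.1}$$

where $f:\mathcal R^N\to(-\infty,\infty]$ is proper, closed and convex, and $W$ is a linear subspace. We access $W$ only through its orthogonal projector $P$, and $f$ only through

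$$\operatorname{prox}_{\beta f}(z)=\arg\min_x\Big\{f(x)+\frac1{2\beta}\|x-z\|^2\Big\},\qquad \beta>0 .$$

Two cases are of particular interest. The first is

$$\min_u\ f_1(u)+\dots+f_m(u),\tag{1.2}$$

which is (1.1) with $f(x)=\sum_if_i(x_i)$ and $W=\{x_1=\dots=x_m\}$. The second is the separable program

$$\min\Big\{\sum_{i=1}^N\varphi_i(x_i):\ Ax=b\Big\},\tag{1.3}$$

where the $\varphi_i$ are proper closed convex functions of one variable and $A\in\mathcal R^{m\times N}$ has full row rank. After a translation it is (1.1) with $W=\ker A$. It includes linear programming, convex network flows and, with the residual as an additional variable, the $l_1$-$l_2$ model.

For the sum of two functions $f$ and $g$, the Peaceman-Rachford splitting method (PRSM) [14, 16] reads

$$\begin{cases}x^{k+1}=\operatorname{prox}_{\beta f}(y^k+\beta\lambda^k),\\ \lambda^{k+\frac12}=\lambda^k-(x^{k+1}-y^k)/\beta,\\ y^{k+1}=\operatorname{prox}_{\beta g}(x^{k+1}-\beta\lambda^{k+\frac12}),\\ \lambda^{k+1}=\lambda^{k+\frac12}-(x^{k+1}-y^{k+1})/\beta.\end{cases}\tag{1.4}$$

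Han and Yuan [11] analyzed (1.4) through the primal-dual gap. They gave an ergodic $O(1/t)$ rate for smooth $g$ and a linear rate when $g$ is also strongly convex, and they proposed a variant with a moving proximal center. The distance between these two rates is large, and strong convexity fails for their motivating example, the under-determined $l_1$-$l_2$ model. This raises the question of what structure allows a splitting method to reach high accuracy quickly. Some structure is necessary, since the lower bounds in [24] for proximal oracles are polynomial in $1/\epsilon$. For sublinear rates of related schemes we refer to [7, 15].

Three answers are classical.

- *Conditioning.* If $g$ has condition number $\kappa$, then $O(\sqrt\kappa\log(1/\epsilon))$ iterations suffice [8]; see [5] for a recent refinement.
- *Error bounds.* These give linear rates without strong convexity [1, 10]. They can fail for (1.3), and their constants depend on the objective even in linear programming.
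- *Commutativity.* For two quadratic functions with commuting Hessians, varying $\beta$ replaces $\sqrt\kappa$ by $\log\kappa$ [16, 22]. For elliptic equations this essentially requires a separable equation on a rectangle [3]. Widlund [23] obtained rapid convergence in a noncommutative case with smooth coefficients.

We show that the logarithmic behavior in the third answer extends to nonsmooth and nonquadratic problems. The property we use is called $(\Theta,H)$-compatibility (Definition 2.1). Roughly, it says that a nearly feasible point can be made feasible by a short move that increases its primal-dual gap by at most a constant factor. It does not ask that a point with a small gap be close to a solution. Under this condition, a multilevel version of (1.4) reaches relative accuracy $\epsilon$ in at most

$$10H\ln(\Theta H)\,\big(4\log_2(1/\epsilon)\big)^{p+1},\qquad p=O(\log\Theta),$$

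PRSM iterations, provided that a saddle point exists and bounds on its size are given (Theorem 4.2). This has the following consequences.

1. The program (1.3) is solved in $O(\bar\chi_A\log(2\bar\chi_A)\log^9(1/\epsilon))$ iterations for arbitrary $\varphi_i$. Here $\bar\chi_A$ is the condition measure used by Vavasis and Ye [21]. The projector is the same in every iteration, so one matrix factorization suffices.
2. Suppose that the curvatures of the functions in (1.2) are within a fixed factor of commuting positive definite matrices, which need not be known. Then the complexity is $\sqrt m$ times a polylogarithmic factor in $m$, the condition number and $1/\epsilon$.
3. Uniformly elliptic nonlinear difference equations on Lipschitz domains are solved by polylogarithmically many rounds of line solves. This holds in any fixed dimension and needs no continuity of the coefficients.

The setting of the linear rate in [11] is also covered, with $H=5\sqrt\kappa$.

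The closest results to the first consequence are those of Hochbaum and Shanthikumar [12] and of Cole, Hertrich, Tao and Végh [6]. The former reduce (1.3) to a sequence of linear programs by a proximity argument. The latter give a first-order method for linear programming whose cost is polynomial in the dimension, a circuit imbalance measure and $\log(1/\epsilon)$. Their steps are matrix-vector products, which are cheaper than projections. Our bound covers all separable convex objectives, has no explicit dependence on the dimension, and is nearly linear in $\bar\chi_A$. The problems in the other two consequences can be solved quickly if a spectrally equivalent preconditioner or a grid hierarchy is supplied [4, 9]. Here the proximal mappings alone suffice.

Several ingredients come from earlier work. The primal-dual gap and the moving proximal center are taken from [11]. Our subproblems are of the type arising in the proximal method of multipliers [19], and they are solved to a relative accuracy, as in [20]. The recursion is related to nonlinear multigrid [4] and algebraic multilevel iteration [2], although no coarse spaces are used. The main new step is a reduction of a subproblem with condition number $\kappa$ to boundedly many subproblems with condition number $O(H\sqrt\kappa)$. The recursion therefore has only $O(\log\log\kappa)$ levels.

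Section 2 contains the definitions, and Section 3 presents the method. Its complexity is established in Section 4. In Section 5 we verify compatibility for the models above, and Section 6 concludes. A lower bound is proved in the appendix.

## 2 Preliminaries

We write $x_\parallel=Px$ and $x_\perp=x-Px$, and $\|x\|_B^2=\langle Bx,x\rangle$ for a positive definite matrix $B$. A saddle point of (1.1) is a pair $(\hat x,\hat\lambda)$ with

$$\hat x\in W,\qquad \hat\lambda\in\partial f(\hat x)\cap W^\perp .$$

With $f^*$ the conjugate of $f$, let

$$E(x,\lambda)=f(x)+f^*(\lambda)-\langle\lambda,x\rangle\ \ge0 .$$

For $x\in W$ and $\lambda\in W^\perp$ this is the primal-dual gap of (1.1).

**Definition 2.1.** *Let $\Theta\ge2$ and $H\ge1$. The model (1.1) is $(\Theta,H)$-compatible if, for all $x,y\in\operatorname{dom}f$, $\lambda\in\operatorname{dom}f^*$, $\rho>0$ and $\tau\in\{1/\Theta,1\}$, there is $h\in W$ such that*

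$$E(x+h,\lambda)+\frac{\|h-\tau(y-x)_\parallel\|^2}{H^2\rho}\le\Theta\tau^2\Big(E(y,\lambda)+\frac{\|(y-x)_\perp\|^2}{2\rho}\Big)+\Theta E(x,\lambda).\tag{2.1}$$

Thus a step from $x$ towards $y$ can be imitated by a step inside $W$. The constant $\Theta$ controls the gap, and $H$ controls the distance between the two steps. The method will never compute $h$.

The condition is preserved when $H$ is increased, when $f$ is translated, and when a linear function is added to $f$. For quadratic $f$ it is closely related to $K$-closedness in interpolation theory [18].

We approach (1.1) through regularized models. For $w\in\mathcal R^N$ and $0<\nu\le\mu$, let $\mathcal M(w,\nu,\mu)$ be the problem of minimizing

$$G(x)=f(x)+\frac{\|(x-w)_\parallel\|^2}{2\mu}+\frac{\|(x-w)_\perp\|^2}{2\nu}.\tag{2.2}$$

We call $\kappa=\mu/\nu$ its condition number. Its dual objective is

$$Q(\lambda)=-f^*(\lambda)+\langle\lambda,w\rangle-\frac\mu2\|\lambda_\parallel\|^2-\frac\nu2\|\lambda_\perp\|^2 .$$

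Put

$$\eta(x,\lambda)=E(x,\lambda)+\frac{\|(x-w+\nu\lambda)_\perp\|^2}{2\nu},\qquad r(x,\lambda)=\lambda_\parallel+\frac{(x-w)_\parallel}{\mu}.$$

Completing squares shows that the primal-dual gap is

$$\Gamma(x,\lambda):=G(x)-Q(\lambda)=\eta(x,\lambda)+\frac\mu2\|r(x,\lambda)\|^2.\tag{2.3}$$

Let $S=\mu P+\nu(I-P)$. The function $G$ has a unique minimizer $x^*$, and $\lambda^*=S^{-1}(w-x^*)$ belongs to $\partial f(x^*)$. Hence $\Gamma(x^*,\lambda^*)=0$, and we write $G_{\min}=\min G=\max Q$.

A *primal start* is a point $x\in\operatorname{dom}f$, and its *error* is $G(x)-G_{\min}$. A *dual start* is a point $\lambda\in\operatorname{dom}f^*$, and its error is $G_{\min}-Q(\lambda)$. It will be essential that our method accepts a start of either kind and returns a pair with a small gap.

The following lemma is the standard contraction estimate for PRSM [8, 14], expressed in terms of the gap.

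**Lemma 2.1.** *Apply (1.4) with $g(y)=\frac12\|y-w\|_{S^{-1}}^2$ and $\beta=\sqrt{\mu\nu}$. Take $y^0=x$ for a primal start $x$ and $y^0=w-S\lambda$ for a dual start $\lambda$, and take $\lambda^0=-\nabla g(y^0)$. If the start has error $\Delta$, then for all $k\ge0$ we have $\lambda^{k+\frac12}\in\partial f(x^{k+1})$ and*

$$\Gamma(x^{k+1},\lambda^{k+\frac12})\le2\kappa^2e^{-4k/\sqrt\kappa}\,\Delta.\tag{2.4}$$

**Proof.** Strong convexity of $G$, or strong concavity of $Q$, gives $\|y^0-x^*\|_{S^{-1}}^2\le2\Delta$. Let $\zeta^k=y^k-x^*+\beta(\lambda^k-\lambda^*)$. The eigenvalues of $\beta S^{-1}$ belong to $\{\kappa^{-1/2},\kappa^{1/2}\}$, and $\zeta^0=(I-\beta S^{-1})(y^0-x^*)$. Hence $\|\zeta^0\|^2\le2\kappa\mu\Delta$.

The optimality conditions in (1.4) give $\lambda^{k+\frac12}\in\partial f(x^{k+1})$ and $\lambda^{k+1}=-\nabla g(y^{k+1})$. Put $u=x^{k+1}-x^*$ and $v=\lambda^{k+\frac12}-\lambda^*$. Then $\langle u,v\rangle\ge0$, and

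$$\zeta^k=u+\beta v,\qquad \zeta^{k+1}=(I-\beta S^{-1})(I+\beta S^{-1})^{-1}(u-\beta v).$$

It follows that

$$\|\zeta^{k+1}\|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\|\zeta^k\|\le e^{-2/\sqrt\kappa}\|\zeta^k\|.$$

Finally, since $E(x^{k+1},\lambda^{k+\frac12})=0$,

$$\Gamma(x^{k+1},\lambda^{k+\frac12})=\frac12\|u+Sv\|_{S^{-1}}^2\le\frac{\|u\|^2+\beta^2\|v\|^2}\nu\le\frac{\|\zeta^k\|^2}\nu .$$

These estimates imply (2.4). □

## 3 A multilevel PRSM with moving proximal centers

Lemma 2.1 is sufficient when $\kappa\le10H^2$. For $\kappa>10H^2$, set

$$\nu'=\frac{\sqrt{\mu\nu}}{\sqrt5H},\qquad \sigma=5H^2\nu',\qquad \mu'=\frac{\mu\sigma}{\mu+\sigma}.\tag{3.1}$$

Then $\nu\le\nu'\le\sigma/2\le\mu'\le\sigma\le\mu$. We associate two families of subproblems with $\mathcal M(w,\nu,\mu)$. We add suitable constants to their primal and dual objectives, which affects neither gaps nor errors.

The *primal subproblem* $\mathcal P_z$, with center $z\in W$, has the objective

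$$G^z(x)=G(x)+\frac1{2\sigma}\|x_\parallel-z\|^2 .$$

It is the model $\mathcal M\big(w_\perp+\mu'(w_\parallel/\mu+z/\sigma),\,\nu,\,\mu'\big)$. Its dual objective is $Q^z(\lambda)=-f^*(\lambda)+\min_x\{\langle\lambda,x\rangle+g^z(x)\}$, where $g^z$ is the quadratic part of $G^z$. Hence $Q^z$ and the gap $\Gamma^z$ satisfy

$$Q^z\ge Q,\qquad \Gamma^z(x,\lambda)=\eta(x,\lambda)+\frac{\mu'}2\Big\|r(x,\lambda)+\frac{x_\parallel-z}\sigma\Big\|^2.\tag{3.2}$$

The *dual subproblem* $\mathcal D_c$, with center $c\in\operatorname{dom}f^*$, has the dual objective

$$Q_c(\lambda)=Q(\lambda)-\frac{\nu'-\nu}2\|(\lambda-c)_\perp\|^2 .$$

It is the model $\mathcal M\big(w+(\nu'-\nu)c_\perp,\,\nu',\,\mu\big)$. Let

$$\eta'(x,c)=E(x,c)+\frac{\|(x-w+\nu c)_\perp\|^2}{2\nu'}.$$

Applying (2.3) to $\mathcal D_c$ at $\lambda=c$, we find that its primal objective is

$$G_c(x)=Q(c)+\eta'(x,c)+\frac\mu2\|r(x,c)\|^2\ \le\ G(x).\tag{3.3}$$

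Both subproblems have condition number at most $\sqrt{5H^2\kappa}$. We fix the constants

$$\theta=\frac1\Theta,\qquad\delta=\frac1{48\Theta^3},\qquad J=\big\lceil4\Theta\ln(576\Theta^5)\big\rceil,\qquad T=1+\big\lceil H\ln(200H^4/\delta)\big\rceil .\tag{3.4}$$

**The multilevel PRSM.** The input is a model $\mathcal M(w,\nu,\mu)$ and a primal or dual start. The output, denoted by $\mathrm{ML}(\mathcal M;\text{start})$, is a primal-dual pair.

*Step 0.* If $\kappa\le10H^2$, perform $T$ iterations as in Lemma 2.1 and return $(x^T,\lambda^{T-\frac12})$.

*Step 1.* For a primal start $x$, put $z^0=x_\parallel$. For a dual start $\lambda$, let $y$ be the primal component of $\mathrm{ML}(\mathcal D_\lambda;\lambda)$ and put $z^0=y_\parallel$. In both cases compute, from the given start,

$$(x^0,\lambda^0)=\mathrm{ML}(\mathcal P_{z^0};\text{start}).$$

*Step 2.* For $j=0,1,\dots$ perform

$$\begin{cases}(y^j,\tilde\lambda^j)=\mathrm{ML}(\mathcal D_{\lambda^j};\,x^j),&\text{(3.5a)}\\ z^{j+1}=(1-\theta)z^j+\theta y^j_\parallel,&\text{(3.5b)}\\ (x^{j+1},\lambda^{j+1})=\mathrm{ML}(\mathcal P_{z^{j+1}};\,\tilde\lambda^j).&\text{(3.5c)}\end{cases}$$

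Stop after (3.5a) with $j=J$ and return $(x^J,\tilde\lambda^J)$.

Note that (3.5a) uses a primal start and (3.5c) uses a dual start. Every returned vector originates in Step 0, so every output lies in $\operatorname{dom}f\times\operatorname{dom}f^*$. No function value is evaluated, and all coefficients are determined in advance.

## 4 Polylogarithmic iteration complexity

Throughout this section, (1.1) is $(\Theta,H)$-compatible. In the two lemmas we assume $\kappa>10H^2$.

We first restate (2.1) in the notation of Section 3. Given $x,y\in\operatorname{dom}f$, $\lambda\in\operatorname{dom}f^*$ and $\tau\in\{\theta,1\}$, take $h$ from (2.1) with $\rho=2\nu'$, and put

$$x'=x+h,\qquad v=h-\tau(y-x)_\parallel .$$

We have $x'_\perp=x_\perp$ and

$$\frac{\|(y-x)_\perp\|^2}{4\nu'}\le\frac{\|(y-w+\nu\lambda)_\perp\|^2}{2\nu'}+\frac{\|(x-w+\nu\lambda)_\perp\|^2}{2\nu}.$$

Since $1+\Theta\tau^2\le2\Theta$ and $\sigma=5H^2\nu'$, it follows that

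$$\eta(x',\lambda)+\frac5{2\sigma}\|v\|^2\le\Theta\tau^2\eta'(y,\lambda)+2\Theta\,\eta(x,\lambda).\tag{4.1}$$

The first lemma shows that Step 1 finds a good center from a dual start.

**Lemma 4.1.** *Let $y\in\operatorname{dom}f$, $\lambda\in\operatorname{dom}f^*$ and $z=y_\parallel$. Then*

$$\min G^z-Q(\lambda)\le\Theta\big(G_\lambda(y)-Q(\lambda)\big)+2\Theta\big(G_{\min}-Q(\lambda)\big).\tag{4.2}$$

**Proof.** Use (4.1) with $x=x^*$ and $\tau=1$. Then $x'_\parallel-z=v$ and $r(x',\lambda)=r(y,\lambda)+v/\mu$. By (2.3) and $\sigma\le\mu$,

$$\begin{aligned}G^z(x')-Q(\lambda)&\le\eta(x',\lambda)+\mu\|r(y,\lambda)\|^2+\frac3{2\sigma}\|v\|^2\\&\le\Theta\eta'(y,\lambda)+\mu\|r(y,\lambda)\|^2+2\Theta\eta(x^*,\lambda).\end{aligned}$$

Now use $\Theta\ge2$, (3.3) and $\eta(x^*,\lambda)\le G_{\min}-Q(\lambda)$. □

The second lemma describes the effect of moving the center.

**Lemma 4.2.** *Let $x,y\in\operatorname{dom}f$, $\lambda\in\operatorname{dom}f^*$, $z\in W$ and $z^+=(1-\theta)z+\theta y_\parallel$. Then*

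$$\min G^{z^+}\le(1-\theta)G^z(x)+\theta G_\lambda(y)+2\Theta\,\Gamma^z(x,\lambda).\tag{4.3}$$

**Proof.** Use (4.1) with $\tau=\theta$, so that $\Theta\tau^2=\theta$. Write

$$k=(y-x)_\parallel,\qquad r=r(x,\lambda),\qquad q=z-x_\parallel,\qquad e=\sigma r-q .$$

By (3.2) and $\mu'\ge\sigma/2$,

$$\eta(x,\lambda)+\frac{\|e\|^2}{4\sigma}\le\Gamma^z(x,\lambda).\tag{4.4}$$

We have $r(y,\lambda)=r+k/\mu$ and $r(x',\lambda)=r+(\theta k+v)/\mu$. Since $\theta\le1/2$, we also have $\|\theta k+v\|^2\le\theta\|k\|^2+2\|v\|^2$. Expanding the squares and using $\sigma\le\mu$ gives

$$\frac\mu2\|r(x',\lambda)\|^2\le(1-\theta)\frac\mu2\|r\|^2+\theta\frac\mu2\|r(y,\lambda)\|^2+\langle r,v\rangle+\frac{\|v\|^2}\sigma.\tag{4.5}$$

Next, $x'_\parallel-z^+=v-(1-\theta)q$ and $r=(q+e)/\sigma$. Hence

$$\begin{aligned}\frac{\|x'_\parallel-z^+\|^2}{2\sigma}+\langle r,v\rangle&=\frac{\|v\|^2+(1-\theta)^2\|q\|^2+2\theta\langle q,v\rangle+2\langle e,v\rangle}{2\sigma}\\&\le\frac{3\|v\|^2+(1-\theta)\|q\|^2+\|e\|^2}{2\sigma},\end{aligned}\tag{4.6}$$

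where we used $(1-\theta)^2+\theta^2\le1-\theta$. When (4.1), (4.5) and (4.6) are added, all terms containing $v$ cancel. By (2.3), the result is

$$\begin{aligned}G^{z^+}(x')-Q(\lambda)\le{}&(1-\theta)\Big(\frac\mu2\|r\|^2+\frac{\|q\|^2}{2\sigma}\Big)+\theta\Big(\eta'(y,\lambda)+\frac\mu2\|r(y,\lambda)\|^2\Big)\\&+2\Theta\eta(x,\lambda)+\frac{\|e\|^2}{2\sigma}.\end{aligned}$$

The first bracket is at most $G^z(x)-Q(\lambda)$. The second equals $G_\lambda(y)-Q(\lambda)$ by (3.3). The remaining terms are at most $2\Theta\Gamma^z(x,\lambda)$ by (4.4). This proves (4.3). □

We can now show that the same relative accuracy $\delta$ is reproduced at every level. This is what keeps the number of recursive calls independent of $\kappa$.

**Theorem 4.1.** *Let (1.1) be $(\Theta,H)$-compatible. For every model $\mathcal M(w,\nu,\mu)$ and every primal or dual start with error $\Delta$, the output $(x,\lambda)$ of the multilevel PRSM satisfies*

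$$\Gamma(x,\lambda)\le\delta\Delta.\tag{4.7}$$

*If $\kappa\ge2$, the total number of PRSM iterations is at most*

$$T\,(2\log_2\kappa)^p,\qquad p:=\log_2(2J+3).\tag{4.8}$$

**Proof.** Let $\tilde\kappa=\kappa/(5H^2)$. In a recursive call $\tilde\kappa$ is replaced by a number not exceeding $\sqrt{\tilde\kappa}$, and the recursion stops when $\tilde\kappa\le2$. Its depth is therefore finite, and for $\kappa\ge2$ it is at most $1+\log_2\log_2\kappa$. Each call makes at most $2J+3$ recursive calls. This proves (4.8).

We prove (4.7) by induction on the depth. If $\kappa\le10H^2$, then $\sqrt\kappa\le4H$, and (4.7) follows from Lemma 2.1 and the choice of $T$. Otherwise, assume that (4.7) holds for all recursive calls. Define

$$V_j=\min G^{z^j}-G_{\min}\ge0,\qquad \gamma_j=\Gamma^{z^j}(x^j,\lambda^j),\qquad M_j=4\Theta\Delta\Big(1-\frac1{4\Theta}\Big)^j .$$

We claim that

$$V_j\le M_j,\qquad \gamma_j\le\frac{M_j}{12\Theta^2}.\tag{4.9}$$

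Consider $j=0$. For a primal start $x$ we have $G^{z^0}(x)=G(x)$. Thus both $V_0$ and the error of $x$ in $\mathcal P_{z^0}$ are at most $\Delta$.

For a dual start $\lambda$, the error of $\lambda$ in $\mathcal D_\lambda$ is at most $\Delta$, since $Q_\lambda\le Q$ and $Q_\lambda(\lambda)=Q(\lambda)$. The point $y$ in Step 1 therefore satisfies $G_\lambda(y)-Q(\lambda)\le(1+\delta)\Delta$. Lemma 4.1 gives $\min G^{z^0}-Q(\lambda)\le M_0$. Since $Q(\lambda)\le G_{\min}$ and $Q\le Q^{z^0}$, both $V_0$ and the error of $\lambda$ in $\mathcal P_{z^0}$ are at most $M_0$.

In either case $\gamma_0\le\delta M_0$, so (4.9) holds for $j=0$.

Suppose now that (4.9) holds for some $j\le J$. For $j=J$ we define $z^{J+1}$ by (3.5b), for the analysis only. Put

$$U_j=G^{z^j}(x^j)-Q_{\lambda^j}(\tilde\lambda^j).$$

The inequalities $G_{\lambda^j}\le G\le G^{z^j}$ and $Q_{\lambda^j}\le Q\le G_{\min}$ show that

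$$V_j\le U_j,\qquad \Gamma(x^j,\tilde\lambda^j)\le U_j.\tag{4.10}$$

Together with weak duality for $\mathcal D_{\lambda^j}$, they also show that the error of $x^j$ in $\mathcal D_{\lambda^j}$ is at most $U_j$. By the induction hypothesis,

$$G_{\lambda^j}(y^j)\le Q_{\lambda^j}(\tilde\lambda^j)+\delta U_j=G^{z^j}(x^j)-(1-\delta)U_j .$$

Lemma 4.2 and $\delta\le1/2$ now yield

$$\min G^{z^{j+1}}\le G^{z^j}(x^j)-\frac{U_j}{2\Theta}+2\Theta\gamma_j.\tag{4.11}$$

Since $G^{z^j}(x^j)\le\min G^{z^j}+\gamma_j$, we obtain

$$0\le V_{j+1}\le V_j-\frac{U_j}{2\Theta}+3\Theta\gamma_j.\tag{4.12}$$

From (4.9), (4.10) and (4.12),

$$V_{j+1}\le\Big(1-\frac1{2\Theta}\Big)M_j+\frac{M_j}{4\Theta}=M_{j+1}.$$

The nonnegativity in (4.12) also gives $U_j\le(2\Theta+\frac12)M_j$, and hence

$$U_j+2\Theta\gamma_j\le3\Theta M_j.\tag{4.13}$$

By (4.11) and $Q^{z^{j+1}}\ge Q\ge Q_{\lambda^j}$, the error of $\tilde\lambda^j$ in $\mathcal P_{z^{j+1}}$ is at most $U_j+2\Theta\gamma_j$. For $j<J$ the induction hypothesis thus gives

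$$\gamma_{j+1}\le3\Theta\delta M_j=\frac{M_j}{16\Theta^2}\le\frac{M_{j+1}}{12\Theta^2},$$

because $M_{j+1}\ge\frac78M_j$. This proves (4.9).

Finally, (4.10), (4.13) and the choice of $J$ give

$$\Gamma(x^J,\tilde\lambda^J)\le3\Theta M_J\le12\Theta^2e^{-J/(4\Theta)}\Delta\le\delta\Delta .$$

This completes the induction. □

The cost in (4.8) depends only polylogarithmically on $\kappa$, so we can afford to make the regularization very weak. This gives the main result.

**Theorem 4.2.** *Let (1.1) be $(\Theta,H)$-compatible, and let it have a saddle point with $\|\hat x\|\le R$ and $\|\hat\lambda\|\le\Lambda$, where $R,\Lambda>0$. For $0<\epsilon\le1/2$, put $\beta=R/\Lambda$. Apply the multilevel PRSM $\lceil\log_2(1/\epsilon)\rceil$ times to $\mathcal M(0,\epsilon\beta,\beta/\epsilon)$, starting from $\operatorname{prox}_{\beta f}(0)$ and then from the latest primal output. The final point $x$ satisfies*

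$$|f(x)-f(\hat x)|\le3\epsilon R\Lambda,\qquad \operatorname{dist}(x,W)\le3\epsilon R.\tag{4.14}$$

*The total number of PRSM iterations is at most*

$$10H\ln(\Theta H)\,\big(4\log_2(1/\epsilon)\big)^{p+1}.\tag{4.15}$$

*Here $p=O(\log\Theta)$ is given by (3.4) and (4.8), and $p<8$ when $\Theta=2$.*

**Proof.** We have $\nu=\epsilon\beta$, $\mu=\beta/\epsilon$ and $\kappa=\epsilon^{-2}$. Let $x^0=\operatorname{prox}_{\beta f}(0)$ and $\lambda^0=-x^0/\beta\in\partial f(x^0)$. Since $\hat x=\operatorname{prox}_{\beta f}(\hat x+\beta\hat\lambda)$ and the proximal mapping is nonexpansive, $\|x^0\|\le(1+\sqrt2)R$. Hence the initial error is at most

$$\Gamma(x^0,\lambda^0)\le\frac{\|x^0\|^2}\nu+\mu\|\lambda^0\|^2\le\frac{12R\Lambda}\epsilon .$$

Since $\delta\le1/384$, Theorem 4.1 shows that the calls reduce this bound by a factor of at most $\epsilon^2/96$. The final pair therefore satisfies

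$$\Gamma(x,\lambda)\le\frac{\epsilon R\Lambda}2.\tag{4.16}$$

Consequently,

$$f(x)+\frac{\|x_\perp\|^2}{2\nu}\le G(x)\le G(\hat x)+\frac{\epsilon R\Lambda}2\le f(\hat x)+\epsilon R\Lambda .$$

On the other hand, $\hat\lambda\in\partial f(\hat x)\cap W^\perp$ implies $f(x)\ge f(\hat x)-\Lambda\|x_\perp\|$. Thus $s=\|x_\perp\|/(\epsilon R)$ satisfies $s^2/2-s\le1$, so $s<3$. Both assertions in (4.14) follow.

The count (4.15) follows from (4.8), together with $T\le20H\ln(\Theta H)$ and $\lceil\log_2(1/\epsilon)\rceil\le2\log_2(1/\epsilon)$. For $\Theta=2$ we have $J=79$ and $p=\log_2161<8$. □

**Remark 4.1.** *Each PRSM iteration uses one proximal mapping of $f$. The total number of projections and vector operations is bounded by a constant multiple of (4.15). Only a bounded number of vectors is stored at each level of the recursion.*

**Remark 4.2.** *If $\Theta$ is known, then $H$ need not be. Try the values $H=1,2,4,\dots$. For each value, make three times as many calls as in Theorem 4.2, and then perform one iteration of Lemma 2.1 from the primal output. The resulting pair has $E(x,\lambda)=0$, so its gap is an explicit quadratic expression and (4.16) can be tested. Whenever the test is passed, (4.14) holds. Once the trial value is at least the true $H$, the gap is at most $2\epsilon^{-4}(\epsilon^2/96)^3\cdot12R\Lambda/\epsilon$, and the test is passed. The total cost is a constant multiple of (4.15).*

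## 5 Compatible models and their convergence rates

In this section we verify Definition 2.1 for the models described in the introduction.

### 5.1 Separable convex programs

For $A\in\mathcal R^{m\times N}$ of full row rank, let

$$\bar\chi_A=\max\{\|A_I^{-1}A\|_2:\ A_I\text{ is a nonsingular }m\times m\text{ column submatrix of }A\}.$$

We need the following version of Hoffman's bound [13]. The relation between Hoffman constants and $\bar\chi_A$ is known (see, e.g., [17]), and we include a short proof.

**Lemma 5.1.** *Let $W=\ker A$. For every $k\in\mathcal R^N$ there is $k'\in W$ such that each $k_i'$ lies between $0$ and $k_i$, and $\|k'-k_\parallel\|\le\bar\chi_A\|k_\perp\|$.*

**Proof.** Let $X$ be the box with opposite corners $0$ and $k$, and let $k'$ be the projection of $k_\parallel$ onto the nonempty polyhedron $W\cap X$. By the optimality conditions, $k_\parallel-k'=v_\parallel$ for some $v$ in the normal cone of $X$ at $k'$. This cone is generated by signed coordinate vectors. By Carathéodory's theorem we may assume that the vectors $Pe_i$ with $v_i\ne0$ are linearly independent.

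Then no nonzero vector of $W^\perp=\operatorname{range}A^T$ is supported in the support of $v$. The columns of $A$ outside this support therefore contain a nonsingular submatrix $A_I$. Write $v_\perp=A^Tu$. Since $v_I=0$, we have $A_I^Tu=-(v_\parallel)_I$, and so $\|v_\perp\|\le\bar\chi_A\|v_\parallel\|$. Using $k\in X$, we obtain

$$\|v_\parallel\|^2=\langle v,k-k'\rangle-\langle v_\perp,k_\perp\rangle\le\bar\chi_A\|v_\parallel\|\,\|k_\perp\|,$$

which proves the assertion. □

**Theorem 5.1.** *Let $\varphi_1,\dots,\varphi_N$ be arbitrary proper closed convex functions, and write (1.3) in the form (1.1) by moving the origin to a solution of $Ax=b$. This model is $(2,\bar\chi_A)$-compatible. If it has a saddle point bounded as in Theorem 4.2, then (4.14) is reached in at most*

$$10\,\bar\chi_A\ln(2\bar\chi_A)\,\big(4\log_2(1/\epsilon)\big)^9$$

*PRSM iterations.*

**Proof.** Apply Lemma 5.1 to $k=y-x$ and put $h=\tau k'$. The function $E(\cdot,\lambda)$ is a sum of nonnegative convex functions of one variable. Moreover, $x_i+h_i=(1-\tau_i)x_i+\tau_iy_i$ with $0\le\tau_i\le\tau$. Hence

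$$E(x+h,\lambda)\le E(x,\lambda)+\tau E(y,\lambda),\qquad \|h-\tau k_\parallel\|\le\tau\bar\chi_A\|k_\perp\| .$$

Since $\tau\le2\tau^2$ for $\tau\in\{\frac12,1\}$, (2.1) holds with $\Theta=2$ and $H=\bar\chi_A$. Now apply Theorem 4.2. □

**Remark 5.1.** *For a prescribed absolute accuracy, the objective and the vector $b$ enter the bound only through the logarithms of $R$ and $\Lambda$. The functions $\varphi_i$ may be nonsmooth, extended-valued or arbitrarily flat at the solution.*

*If $A$ is totally unimodular, then $\bar\chi_A\le\sqrt{mN}$. For the $l_1$-$l_2$ model with data matrix $C$, the theorem applies with $A=(C,-I)$, whatever the rank of $C$. For general matrices $\bar\chi_A$ can be exponentially large in the dimension. By Remark 4.2, it need not be computed.*

### 5.2 A nonsmooth function plus a smooth strongly convex function

The next theorem shows that, up to logarithmic factors, Theorem 4.2 contains the square-root dependence on the condition number known from [8].

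**Theorem 5.2.** *In (1.2), let $m=2$, let $f_1$ be proper, closed and convex, and let $f_2$ be strongly convex with modulus $\gamma$ and have an $L$-Lipschitz gradient. Then the model is $(4,5\sqrt{L/\gamma})$-compatible.*

**Proof.** Fix $\lambda$, omit it from the notation, and write $E(x)=E_1(x_1)+E_2(x_2)$. Let $k=y-x=(k_1,k_2)$ and $e=k_1-k_2$, so that $\|e\|^2=2\|k_\perp\|^2$.

Suppose first that $\rho\le1/(4L)$, and take $h=\tau(k_1,k_1)$. Then $\|h-\tau k_\parallel\|=\tau\|k_\perp\|$. Since $E_2$ is nonnegative and has an $L$-Lipschitz gradient,

$$E_2(u+v)\le2E_2(u)+L\|v\|^2\quad\text{for all }u,v .$$

For $\tau=1$, apply this to $x_2+k_1=y_2+e$. For $\tau=1/4$, apply it after using convexity in

$$x_2+\tau k_1=(1-\tau)\Big(x_2+\frac{\tau e}{1-\tau}\Big)+\tau y_2 .$$

Together with the convexity of $E_1$, both cases give

$$E(x+h)\le2E(x)+4\tau^2E(y)+\tau^2\|k_\perp\|^2/\rho,$$

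and (2.1) follows.

If $\rho>1/(4L)$, take $h=0$. We have $\|k_\parallel\|^2\le4\|k_2\|^2+2\|k_\perp\|^2$, and strong convexity gives $\gamma\|k_2\|^2\le4(E(x)+E(y))$. Therefore

$$\frac{\|k_\parallel\|^2}{H^2\rho}\le\frac{64}{25}\big(E(x)+E(y)\big)+\frac{2\|k_\perp\|^2}\rho ,$$

which again implies (2.1). □

### 5.3 Alternating directions without commutativity

Now suppose that $f$ is differentiable and that, for a positive definite matrix $B$ and some $K\ge1$,

$$\frac12\|y-x\|_B^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac K2\|y-x\|_B^2\qquad\text{for all }x,y.\tag{5.1}$$

Compatibility can then be checked on $B$ alone.

**Lemma 5.2.** *Assume (5.1). Let $C_0,H\ge1$, and suppose that for all $k$ and $\rho>0$ there is $k'\in W$ with*

$$\|k'\|_B^2+\frac{\|k'-k_\parallel\|^2}{H^2\rho}\le C_0\Big(\|k\|_B^2+\frac{\|k_\perp\|^2}\rho\Big).\tag{5.2}$$

*Then (1.1) is $(6KC_0,H)$-compatible. Suppose in addition that $\gamma I\preceq B\preceq LI$, and let $0<\epsilon\le1/2$. From any $x^0\in W$, the multilevel PRSM produces $u\in W$ with*

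$$f(u)-f(\hat x)\le\epsilon\big(f(x^0)-f(\hat x)\big)\tag{5.3}$$

*in $O\big(H\log(2H)\log^{p+1}(L/(\gamma\epsilon))\big)$ iterations, where $p$ and the implied constant depend only on $K$ and $C_0$.*

**Proof.** Given $\lambda$, let $\bar x$ solve $\nabla f(\bar x)=\lambda$. By (5.1), $E(x,\lambda)$ lies between $\frac12\|x-\bar x\|_B^2$ and $\frac K2\|x-\bar x\|_B^2$ for every $x$. Take $k=y-x$ and $h=\tau k'$. Then

$$E(x+h,\lambda)\le2KE(x,\lambda)+K\tau^2\|k'\|_B^2,\qquad \|k\|_B^2\le4E(x,\lambda)+4E(y,\lambda).$$

These inequalities and (5.2) give (2.1) with $\Theta=6KC_0$.

For the second assertion, move the origin to $x^0$ and subtract $\langle(\nabla f(0))_\perp,\cdot\rangle$ from $f$. The subtraction does not change $f$ on $W$. Let $\Delta=f(0)-f(\hat x)$. If $\Delta=0$, all iterates are zero, so assume $\Delta>0$. Since $\hat\lambda=(\nabla f(\hat x)-\nabla f(0))_\perp$, we may take

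$$R=\sqrt{2\Delta/\gamma},\qquad \Lambda=KLR .$$

The method uses only the known ratio $R/\Lambda$.

Apply Theorem 4.2 with accuracy $\epsilon'$. By (4.14) and (5.1),

$$\tfrac12\|x-\hat x\|_B^2\le f(x)-f(\hat x)-\langle\hat\lambda,x_\perp\rangle\le6\epsilon'R\Lambda .$$

For $u=x_\parallel$ it follows that

$$f(u)-f(\hat x)\le K\|x-\hat x\|_B^2+KL\|x_\perp\|^2\le42K^2(L/\gamma)\,\epsilon'\Delta .$$

Choose $\epsilon'=\epsilon\gamma/(42K^2L)$. □

**Theorem 5.3.** *In (1.2), let each $f_i$ satisfy (5.1) with a matrix $B_i$ and a common constant $K$. Suppose that $\gamma I\preceq B_i\preceq LI$ and that $B_1,\dots,B_m$ commute. Then (5.3) is reached in $O\big(\sqrt m\log(2m)\log^{p+1}(L/(\gamma\epsilon))\big)$ iterations, where $p$ and the implied constant depend only on $K$. The method does not use the matrices $B_i$.*

**Proof.** In a common orthonormal eigenbasis, (5.2) separates into problems with $k\in\mathcal R^m$ and positive weights $b_1,\dots,b_m$. Let every entry of $k'$ equal $\sum_ib_ik_i/\sum_ib_i$. Then $\|k'\|_B\le\|k\|_B$ and $\|k'-k_\parallel\|^2\le m\|k_\perp\|^2$. Hence Lemma 5.2 applies with $C_0=1$ and $H=\sqrt m$. □

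We finally consider elliptic problems on general domains, where even the matrices $B_i$ need not commute. Let $\Omega\subset\mathbb Z^d$ be contained in a cube of side $n\ge2$. We assume that, for some $c_0>0$,

$$\#\{a'\notin\Omega:\ \|a'-a\|_\infty\le\ell\}\ge c_0\ell^d\qquad\text{for all }a\notin\Omega\text{ and all integers }\ell\ge1.\tag{5.4}$$

By the exterior cone property, the grid points of a bounded Lipschitz domain satisfy (5.4) with $c_0$ independent of the mesh size.

Functions on $\Omega$ are extended by zero, and $\partial_iu(a)=u(a+e_i)-u(a)$. Consider (1.2) with $m=d$ and

$$f_i(u)=\sum_a\phi_{i,a}\big(\partial_iu(a)\big)-\langle b_i,u\rangle,\qquad 1\le\frac{\phi_{i,a}'(s)-\phi_{i,a}'(s')}{s-s'}\le K\quad(s\ne s').\tag{5.5}$$

The sum runs over the edges $\{a,a+e_i\}$ that meet $\Omega$. The dependence of $\phi_{i,a}$ on $a$ is arbitrary. The proximal problem for $f_i$ separates into one-dimensional problems along the grid lines in direction $i$. For quadratic $\phi_{i,a}$ these are the tridiagonal systems of Peaceman and Rachford.

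**Theorem 5.4.** *Under (5.4) and (5.5), the multilevel PRSM reaches (5.3) in $O(\log^{p+1}(n/\epsilon))$ iterations, where $p$ and the implied constant depend only on $d$, $c_0$ and $K$.*

**Proof.** Condition (5.1) holds with $\|(u_1,\dots,u_d)\|_B^2=\sum_i\|\partial_iu_i\|^2$. The one-dimensional Poincaré inequality gives $L/\gamma=O(n^2)$. It remains to prove (5.2) with $H=1$. We write $\lesssim$ for inequalities whose constants depend only on $d$ and $c_0$, and $\nabla=(\partial_1,\dots,\partial_d)$.

Let $u_1,\dots,u_d$ be functions on $\Omega$ with mean $\bar u$, and put

$$D^2=\sum_i\|\partial_iu_i\|^2+\frac1\rho\sum_i\|u_i-\bar u\|^2 .$$

We must find $u$, vanishing outside $\Omega$, such that

$$\|\nabla u\|\lesssim D,\qquad \|u-\bar u\|\lesssim\sqrt\rho\,D.\tag{5.6}$$

If $\rho\le1$, take $u=\bar u$ and use $\|\partial_i\bar u\|\le\|\partial_iu_i\|+2\|u_i-\bar u\|$.

Otherwise let $\ell=\lceil\sqrt\rho\,\rceil$, and let $T_i$ be the average of the shifts by $0,e_i,\dots,(\ell-1)e_i$ on $\mathbb Z^d$. These operators commute with each other and with the differences, and

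$$\|T_i\|\le1,\qquad \|\partial_iT_i\|\le2/\ell,\qquad \|u_i-T_iu_i\|\le\ell\|\partial_iu_i\| .$$

For $v=T_1\cdots T_d\bar u$ we obtain

$$\|\partial_iv\|\le\|\partial_iu_i\|+\frac2\ell\|u_i-\bar u\|\lesssim D,\qquad \|v-\bar u\|\le\sum_i\|\bar u-T_i\bar u\|\lesssim\ell D.\tag{5.7}$$

The function $v$ need not vanish outside $\Omega$, so we cut it off. Let $\omega(a)$ be the $l_\infty$ distance from $a$ to $\mathbb Z^d\setminus\Omega$, and let $Z=\{\omega\le\ell\}$. A subscript on a norm will denote restriction to a set.

Partition $\mathbb Z^d$ into cubes of side $\ell$. If such a cube meets $Z$, then by (5.4) the concentric cube $X$ of side $5\ell$ contains at least $c_0\ell^d$ points outside $\Omega$. At these points $v=v-\bar u$. If $\alpha$ is the mean of $v$ on $X$, it follows that

$$|\alpha|\sqrt{c_0\ell^d}\le\|v-\alpha\|_X+\|v-\bar u\|_X .$$

The discrete Poincaré inequality $\|v-\alpha\|_X\lesssim\ell\|\nabla v\|_X$ now gives

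$$\|v\|_X\lesssim\ell\|\nabla v\|_X+\|v-\bar u\|_X .$$

The enlarged cubes have bounded overlap. Squaring, summing and using (5.7), we get $\|v\|_Z\lesssim\ell D$.

Finally, put $u=\min\{1,\omega/\ell\}\,v$. This function vanishes outside $\Omega$, and

$$\|u-v\|\le\|v\|_Z,\qquad \|\partial_iu\|\le\|\partial_iv\|+\frac1\ell\|v\|_Z .$$

Together with (5.7), this proves (5.6). The theorem follows from Lemma 5.2. □

## 6 Conclusion

For a compatible convex model with a saddle point, proximal steps with scalar parameters reach relative accuracy $\epsilon$ in a number of iterations that is polylogarithmic in $1/\epsilon$ and nearly linear in $H$, for fixed $\Theta$. One argument based on the primal-dual gap covers arbitrary separable objectives under linear constraints, the smooth strongly convex setting, and uniformly elliptic problems with rough coefficients.

The result concerns the multilevel scheme and not the single-loop iteration (1.4). Its constants and its exponent are large, and we make no claim of practical efficiency. It remains open whether the exponent must grow with $\Theta$, and whether compatibility only at a saddle point would suffice.

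## Appendix: A lower bound for linear-span methods

A *linear-span method* starts from the zero vector and generates new vectors by linear combinations, by applying $P$, and by applying $\operatorname{prox}_{\beta f}$ with any $\beta>0$. The method in Theorem 4.2 is of this kind. The following version of the classical Chebyshev argument shows that, within this class, the factors $H$ in Theorem 4.2 and $\bar\chi_A$ in Theorem 5.1 cannot be replaced by smaller powers.

**Theorem.** *Let $H\ge4$ and $\epsilon=1/(100H^2)$. There is an instance of (1.3) with $b=0$, $\bar\chi_A\le H$ and a saddle point $(\hat x,0)$ on which every linear-span method needs more than $H$ applications of $P$ to find $x\in\operatorname{dom}f$ with $\operatorname{dist}(x,W)\le3\epsilon\|\hat x\|$.*

**Proof.** Let $n=\lfloor H\rfloor$, and let $s_0,\dots,s_n$ be the extremal points of the Chebyshev polynomial of degree $n$ on $[H^{-2},1/2]$. Lagrange interpolation at these points shows that every polynomial $\pi$ of degree at most $n$ satisfies

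$$|\pi(0)|\le\Big(\frac{H+\sqrt2}{H-\sqrt2}\Big)^n\max_l|\pi(s_l)|\le20\max_l|\pi(s_l)|.\tag{A.1}$$

Use the variables $(u_l,v_l)$, $0\le l\le n$. Let $f$ be the indicator function of $\{v_0=\dots=v_n=1\}$, and impose the constraints

$$\sqrt{s_l}\,u_l-\sqrt{1-s_l}\,v_l=0,\qquad 0\le l\le n .$$

The rows of $A$ are unit vectors with disjoint supports, and $\bar\chi_A\le H$. The unique feasible point satisfies $\|\hat x\|^2=\sum_l1/s_l\le(H+1)H^2$.

After $j$ applications of $P$, every generated vector has the form

$$u_l=\sqrt{s_l(1-s_l)}\;q(s_l),\qquad v_l=\tilde q(s_l),$$

with polynomials of degrees $\deg q\le j-1$ and $\deg\tilde q\le j$. Indeed, the proximal mapping replaces $\tilde q$ by $1$, and $P$ replaces $(q,\tilde q)$ by $(q_+,sq_+)$, where $q_+=(1-s)q+\tilde q$.

If $j\le n$ and $x\in\operatorname{dom}f$, then (A.1) with $\pi(s)=1-sq(s)$ gives

$$\operatorname{dist}(x,W)\ge\max_l\sqrt{1-s_l}\,|\pi(s_l)|\ge\frac1{20\sqrt2}>3\epsilon\|\hat x\| .$$

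Hence at least $n+1>H$ applications of $P$ are needed. □
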